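\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ring}{\mathcal{R}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{Swap or append: short proofs of Yang's search bounds\\ for tensor rank and border rank over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang (2024) showed that one can decide whether a concise $n_0\times\dots\times n_{D-1}$ tensor over a finite field $\F$ has rank at most $R$ in time $O^*\paren{|\F|^{(R-n_*)\sum_d n_d+n_*}}$ and polynomial space, where $R\ge n_*:=\max_d n_d$.
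We derive this from a single exchange step: swap a slice for a rank-one combination of slices if possible, and otherwise append a guessed rank-one slice.
The search needs no normal form for factor matrices and no test for a rank-one basis.
We also reprove Yang's bound for rank over $\F[x]/(x^H)$, which covers border rank with a given exponent threshold $H$. There, clearing denominators in one linear relation replaces the theory of matrix rank over that ring.
\end{abstract}

\section{Introduction}
Let $\ring$ be a commutative ring. A \textit{canonical polyadic decomposition (CPD)} of a tensor $T\in\ring^{n_0\times\dots\times n_{D-1}}$ with $R$ terms is an expression
\[T=\sum_{0\le r<R} (A_0)_{:,r}\otimes\dots\otimes(A_{D-1})_{:,r},\qquad A_d\in\ring^{n_d\times R}.\]
The $A_d$ are its \textit{factor matrices}, and the least possible $R$ is the \textit{rank} $\rk(T)$.
We call $T$ \textit{concise} if no slice, along any axis, is an $\ring$-linear combination of the other slices along that axis.

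Short CPDs of matrix multiplication tensors give fast algorithms for multiplying matrices \citep{blaser}, and several have been discovered by heuristic search over small finite fields \citep{alphatensor, flip}.
Ruling out a CPD calls for an exact method. The problem is NP-complete over finite fields \citep{hastad}, so the aim is a small exponent in the running time.

We give short proofs of the two results of \citet{yang24} on this problem. Throughout, $\F$ is a finite field with $q$ elements. The \textit{search problem} for $(T,R)$ is to output a CPD of $T$ with at most $R$ terms, or to report correctly that there is none.

\begin{theorem}
\label{thm-rank}
Let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be concise and let $R\ge n_*:=\max_d n_d$. The search problem for $(T,R)$ can be solved deterministically in polynomial space and in time
\[O^*\paren{q^{(R-n_*)\paren{\sum_d n_d-n_*}+R}},\qquad\text{and hence in time}\qquad O^*\paren{q^{(R-n_*)\paren{\sum_d n_d}+n_*}}.\]
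\end{theorem}

\begin{theorem}
\label{thm-border}
Let $T\in\paren{\F[x]/(x^H)}^{n_0\times\dots\times n_{D-1}}$, where $H\ge1$, and let $R\ge0$. The search problem for $(T,R)$ can be solved deterministically in polynomial space and in time $O^*\paren{q^{H\sum_{1\le r\le R}\sum_d\min(r,n_d)}}$.
\end{theorem}

Conciseness is also Yang's hypothesis in Theorem \ref{thm-rank}, under the name ``axis-reduced''. Any nonzero tensor can be made concise in polynomial time, and the $n_d$ then refer to the new shape (Section \ref{sec-reduce}).
The second bound in Theorem \ref{thm-rank} is the original one. The sharper first bound is due to \citet{yang25a}, and our proof gives it at no extra cost. We claim no new running times.

The shortest account of Theorem \ref{thm-rank} that we know is in \citet[Section 3]{yang26}. Like its predecessors \citep{yang24,yang25a,yang25b}, it selects an invertible block in the unknown matrix $A_0$ and multiplies by the inverse $Q$ of that block. This splits the CPD equation into a condition on each row of $Q$. The algorithm guesses factors of the remaining terms, finds the admissible rows, and determines whether they contain a basis.

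For $D=3$ there is an older, coordinate-free approach of \citet{bdez}, which is the closest to ours; see also \citet[Section 2.3]{covanov} and \citet[Section 3.2]{wang}. It first enlarges the span of the slices by rank-one matrices. A separate subroutine then collects the rank-one elements of the enlarged space and tests whether they span it.

We borrow from Barbulescu et al.\ the idea of appending rank-one tensors, but remove the basis computation on which both approaches end. Our search looks at one slice at a time and replaces it by the first suitable tensor it meets, as in Steinitz's exchange lemma. It never reconsiders that choice and never tests for linear independence. One observation, Lemma \ref{lem-exchange}, justifies the entire search.

For Theorem \ref{thm-border} we keep Yang's recursion and simplify the algebra beneath it. \citet{yang24} develops row reduction over $\F[x]/(x^H)$ with pivots ordered by their power of $x$, passes to a diagonal form, and finds the rank of that form by a determinant argument credited to Austin Conner. The two short lemmas of Section \ref{sec-reduce} replace all three steps.

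\subsection{Notation}
\begin{itemize}
    \item Input tensors have $D\ge2$ axes, all of positive length. We write $A_{i,:}$ and $A_{:,r}$ for rows and columns of a matrix, and $T_i$ for the $i$-th slice of $T$ along axis $0$.

    \item $O^*$ and ``polynomial'' refer to polynomials in the number of entries of $T$ and in $D$, $R$, $H$ and $\log q$.

    \item A tensor is \textit{simple} if it is a tensor product of vectors. In particular, $0$ is simple.

    \item Reading a CPD one slice at a time gives
    \begin{equation}
    \label{eq-slices}
    T=\sum_r (A_0)_{:,r}\otimes y_r \quad\Longleftrightarrow\quad \forall i:\ T_i=\sum_r (A_0)_{i,r}\,y_r.
    \end{equation}
    So $\rk(T)\le R$ exactly when the $T_i$ lie in the span of $R$ simple tensors, and likewise for the other axes. This is classical \citep[Proposition 14.45]{bcs}.
\end{itemize}

\section{Axis-reduction}
\label{sec-reduce}
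In this section $\ring=\F[x]/(x^H)$; the case $H=1$ is the field itself. Call a slice \textit{redundant} if it is an $\ring$-linear combination of the other slices along its axis. As is customary over a field, we can shrink a tensor by deleting such slices.

\begin{lemma}
\label{lem-delete}
From a nonzero tensor $T$ over $\ring$ one can compute, in polynomial time, a concise subtensor $T'$ of the same rank. Any CPD of $T'$ extends in polynomial time to a CPD of $T$ with equally many terms.
\end{lemma}
\begin{proof}
Suppose the slices along axis $d$ satisfy $S_i=\sum_{j\ne i}c_jS_j$, and delete $S_i$. A CPD of the old tensor gives one of the new tensor by deleting row $i$ of $A_d$. A CPD of the new tensor gives one of the old by inserting the row $\sum_{j\ne i}c_j(A_d)_{j,:}$. Finding the $c_j$, if they exist, is a linear system over $\F$ in their $H(n_d-1)$ coefficients. Repeat until no slice is redundant.
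\end{proof}

The second lemma is a standard property of $\ring$.

\begin{lemma}
\label{lem-count}
If $t_0,\dots,t_{n-1}$ lie in the $\ring$-span of $r<n$ tensors, then one of the $t_i$ is an $\ring$-linear combination of the others. Hence, by \eqref{eq-slices}, no side length of a concise tensor exceeds its rank.
\end{lemma}
\begin{proof}
Write $t_i=\sum_{k<r}a_{i,k}y_k$ with $a_{i,k}\in\F[x]$. The $n$ rows $a_{i,:}$ have length $r$, so they are linearly dependent over the field $\F(x)$. Clear denominators and cancel common powers of $x$ to get $\sum_i c_ia_{i,:}=0$, where the $c_i$ are polynomials not all divisible by $x$. Then $\sum_i c_it_i=0$, and some $c_i$ is coprime to $x^H$, hence invertible in $\ring$.
\end{proof}

We note that $T'$ has the same shape as Yang's axis-reduced tensor, whose $d$-th side length is the rank of the matrix having the axis-$d$ slices as its rows. Indeed, our deletions remove only redundant rows or columns of this matrix, so they preserve its rank. At the end, that rank equals the number of rows by Lemma \ref{lem-count}.

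\section{Tensor rank}
\label{sec-rank}
We now prove Theorem \ref{thm-rank}, using nothing from Section \ref{sec-reduce}. Order the axes so that $n_0=n_*$, and put $s:=\sum_{d\ge1}n_d$. By \eqref{eq-slices}, we want a list of at most $R$ simple tensors in $\F^{n_1\times\dots\times n_{D-1}}$ whose span contains every $T_i$.

\subsection{Algorithm}
The list $(T_0,\dots,T_{n_0-1})$ is short enough and has a large enough span, but its members need not be simple. Algorithm \ref{alg-cover} starts from this list and gains one simple member at each step.

\begin{algorithm}[ht]
    \caption{Swap or append, with rank threshold $R$}
    \label{alg-cover}
    \begin{algorithmic}[1]
    \Require{$L$ is a list of at most $R$ tensors in $\F^{n_1\times\dots\times n_{D-1}}$}
    \Function{cover}{$L$}
        \If{all members of $L$ are simple}
            \State \Return $L$
        \EndIf
        \State let $t$ be a non-simple member of $L$, and let $Z$ denote the span of the other members
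        \If{$t+Z$ contains a simple tensor $y$} \label{line-test}
            \State \Return \Call{cover}{$L$ with $t$ replaced by $y$} \Comment{swap; any one such $y$ will do}
        \EndIf
        \If{$|L|<R$}
            \For{each simple tensor $y=u_1\otimes\dots\otimes u_{D-1}$}
                \State $M\gets$ \Call{cover}{$L$ with $y$ appended} \Comment{append}
                \If{$M\ne\textbf{null}$}
                    \State \Return $M$
                \EndIf
            \EndFor
        \EndIf
        \State \Return \textbf{null}
    \EndFunction
    \end{algorithmic}
\end{algorithm}

The point is that when no swap exists, the unknown CPD has a term that enlarges the span of the list.

\begin{lemma}
\label{lem-exchange}
Let $t$ be a linear combination of simple tensors $y_0,\dots,y_{R-1}$, and let $Z$ be a subspace. If $t+Z$ contains no simple tensor, then some $y_r$ lies outside $\F t+Z$.
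\end{lemma}
\begin{proof}
Suppose $y_r\in c_rt+Z$ for every $r$. If some $c_r\ne0$, then $t+Z$ contains the simple tensor $y_r/c_r$. Otherwise $t\in Z$, and $t+Z$ contains $0$.
\end{proof}

\begin{proof}[Proof of correctness]
A swap preserves the span and length of $L$. An append does not shrink the span and keeps $|L|\le R$. So any list returned by $\textsc{cover}(T_0,\dots,T_{n_0-1})$ is of the kind we want, and solving the linear equations \eqref{eq-slices} for $A_0$ turns it into a CPD.

Conversely, suppose every $T_i$ lies in $U=\spn\{y_0,\dots,y_{R-1}\}$ with the $y_r$ simple. Call a list \textit{good} if it is linearly independent and contained in $U$. The initial list is good because $T$ is concise. We show that every call on a good list $L$ succeeds, by downward induction on the number of simple members.

If all members are simple, the call returns $L$. If it makes a swap, the new list has the same span and length, so it is good. Otherwise Lemma \ref{lem-exchange} gives some $y_r\notin\spn L$, and appending $y_r$ gives a good list. In particular $|L|<\dim U\le R$, so the loop runs, and it succeeds at $y=y_r$ at the latest.
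\end{proof}

\subsection{Complexity}
Each step adds a simple member, so the recursion has depth at most $R$. Only appends branch. They have at most $q^s$ choices, and at most $R-n_0$ of them occur along any path. There are therefore at most $(R+1)q^{(R-n_0)s}$ calls.

Line \ref{line-test} runs through at most $q^{R-1}$ linear combinations and checks each for simplicity. This check takes polynomial time and also yields the factors. Given $y\ne0$, choose a nonzero entry $\alpha$, and let $f_d$ be the vector of entries on the line through it along axis $d$. Then $y$ is simple if and only if $y=\alpha^{2-D}f_1\otimes\dots\otimes f_{D-1}$, as one sees by substituting $y=u_1\otimes\dots\otimes u_{D-1}$.

The total time is thus $O^*\paren{q^{(R-n_0)s+R}}$, and
\[(R-n_0)s+R=(R-n_0)(s+1)+n_0\le(R-n_0)(s+n_0)+n_0.\]
Each active call stores only its list and its loop counters, so the space is polynomial. This proves Theorem \ref{thm-rank}.\qed

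\paragraph{Remark.}
Following \citet{yang25a}, one can instead implement line \ref{line-test} by enumerating $u_2,\dots,u_{D-1}$ and solving the linear system $u_1\otimes\dots\otimes u_{D-1}\in t+Z$ for $u_1$. Taking the faster implementation gives the exponent $(R-n_0)s+\min\paren{R,\sum_{d\ge2}n_d}$, which recovers Theorem 1 of that paper in full.

\section{Border rank}
\label{sec-border}
\subsection{Motivation and Definitions}
For a tensor $T$ over $\F$, a \textit{border CPD with exponent threshold $H$} is a CPD of $x^{H-1}T$ over $\ring=\F[x]/(x^H)$. It may have fewer than $\rk(T)$ terms, yet it serves equally well for bounding the exponent of matrix multiplication \citep{blaser}. The \textit{border rank} is the least number of terms over all $H$. As in \citet{yang24}, we take $H$ as given and allow any tensor over $\ring$ as input.

\subsection{Border depth-first search}
Algorithm \ref{alg-peel} is Yang's recursion, with Lemma \ref{lem-delete} as its reduction step.

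\begin{algorithm}[ht]
    \caption{Search over $\ring=\F[x]/(x^H)$}
    \label{alg-peel}
    \begin{algorithmic}[1]
    \Require{$T$ is a tensor over $\ring$, and $r\ge0$}
    \Function{peel}{$T,r$}
        \If{$T=0$}
            \State \Return the empty CPD
        \EndIf
        \State delete redundant slices to obtain a concise $T'$, of shape $m_0\times\dots\times m_{D-1}$
        \If{$m_d\le r$ for all $d$} \label{line-sides}
            \For{$(u_0,\dots,u_{D-1})\in\ring^{m_0}\times\dots\times\ring^{m_{D-1}}$}
                \State $C\gets$ \Call{peel}{$T'-\bigotimes_d u_d,\ r-1$}
                \If{$C\ne\textbf{null}$}
                    \State \Return $C$ plus the term $\bigotimes_d u_d$, extended to $T$ by Lemma \ref{lem-delete}
                \EndIf
            \EndFor
        \EndIf
        \State \Return \textbf{null}
    \EndFunction
    \end{algorithmic}
\end{algorithm}

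\begin{proof}[Proof of Theorem \ref{thm-border}]
A nonzero tensor has all $m_d\ge1$, so a call with $r=0$ does not recurse. By induction on $r$, any non-null output of $\textsc{peel}(T,r)$ is a CPD of $T$ with at most $r$ terms. Conversely, suppose $1\le\rk(T)\le r$. Then $\rk(T')\le r$ by Lemma \ref{lem-delete}, so the test in line \ref{line-sides} passes by Lemma \ref{lem-count}. Subtracting one term of a shortest CPD of $T'$ leaves rank at most $r-1$, so by induction the loop succeeds.

Now run $\textsc{peel}(T,R)$. Side lengths never grow, so a call that enters its loop has $m_d\le\min(r,n_d)$. It therefore has at most $q^{H\sum_d\min(r,n_d)}$ children. Multiplying over $1\le r\le R$ bounds the number of calls at each of the $R+1$ depths by $q^{H\sum_{1\le r\le R}\sum_d\min(r,n_d)}$. The work is polynomial per call, and at most $R+1$ calls are active at once, each using polynomial space.
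\end{proof}

\section{Conclusion and Next Steps}
Theorem \ref{thm-rank} rests on one exchange step, and Theorem \ref{thm-border} on one linear relation over $\F(x)$.

\citet{yang24} points out the large gap between the two running times, and we leave it open. Our argument shows where the difficulty lies. Over a field, a list of $R$ independent tensors in $U$ must span $U$, and this is what limits the search to $R-n_*$ appends. Over $\F[x]/(x^H)$ with $H\ge2$, take the $y_r$ to be distinct standard basis tensors. The list $(xy_0,\dots,xy_{R-1})$ has no redundant member, but it spans a proper submodule of $U$. Extending Algorithm \ref{alg-cover} to this ring would need another way to limit the cost of appends.

\end{document}
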